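# A local Gaussian law for the Laplacian spectra of sparse random geometric graphs of large mean degree in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian spectra of random geometric graphs on a torus of any fixed dimension $d\ge2$. The number of vertices is Poisson with mean $N$, and the mean degree $z$ is large but at most $N^{1-a}$, for a fixed $a>0$. The ensemble-averaged spectrum is proved to give every interval of length at most one its Gaussian weight, up to an error $z^{-1/2-c}$ with $c>0$. The bulk of the spectrum is therefore Gaussian on scales far below the spacing of the integer degrees, and the eigenvalues become equidistributed modulo one. Both statements are false in one dimension. For $N\ge z^6$ they also hold for individual graphs with high probability. The proof grows an absorbing potential across the torus while leaving the averaged resolvent almost unchanged.

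---

The Laplacian spectrum of a network governs its diffusion, vibration and synchronization. For networks embedded in space the basic model is the random geometric graph (RGG), in which randomly placed vertices are joined when they are close [1,2]. Nyberg, Gross and Bassler found that the Laplacian spectra of RGGs are strongly marked by the integers [3]. Adjacent vertices with the same neighbors, which form what they call Type-I orbits, produce peaks at integer eigenvalues. In one dimension these peaks retain a third of the spectrum as the mean degree grows. They described the remainder as continuous, but did not determine its form. Orbits have since been studied in higher dimensions [4], and simulations in two dimensions show that at moderate degree the remainder also oscillates with period one [5].

Rigorous work on the spectra of RGGs has treated global distributions, outlying eigenvalues and linear statistics [6–9]. For other classes of graphs there are general methods that bound the atoms of a spectrum or prove logarithmic continuity [10,11]. These results do not give the density of Laplacian eigenvalues of an RGG on the scale of the integer spacing. For Erdős–Rényi graphs the density is known on much finer scales [12], but the proof relies on the independence of the edges. Here we determine it for sparse RGGs of large mean degree in every dimension $d\ge2$, and show that to leading order it keeps no trace of the integers.

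Fix $d\ge2$ and $0<a<1$. Place a Poisson number of vertices, with mean $N$, uniformly on the unit $d$-dimensional torus, and connect two of them when their Euclidean distance is at most $r$. The mean degree $z$ is $N$ times the volume of a ball of radius $r$. Let $\mu(I)$ be the expected number of eigenvalues of the Laplacian $\mathcal L$ in $I$, divided by $N$. Let $\nu$ be the Gaussian distribution with mean $z$ and variance $z$. Our main result is the following *local Gaussian law*.

*There are $c>0$ and $z_0$, depending only on $d$ and $a$, such that for $z_0\le z\le N^{1-a}$ and every interval $I$ of length at most one,*
$$
|\mu(I)-\nu(I)|\le z^{-1/2-c}. \tag{1}
$$

Single points count as intervals. Within a bounded number of standard deviations of $z$, Eq. (1) gives the asymptotic number of eigenvalues in intervals as short as $z^{-c/2}$.

It also gives *equidistribution modulo one*. Sum Eq. (1) over the integer translates of an interval $J\subset[0,1)$ that lie within $\sqrt z\log z$ of $z$. The case $J=[0,1)$ shows that the remaining weight is $O(z^{-c}\log z)$, so for large $z$
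$$
\big|\mu(J+\mathbb Z)-|J|\big|\le z^{-c/2}. \tag{2}
$$

In one dimension Eq. (2), and hence Eq. (1), is ruled out by the count of orbits in Ref. [3]. For $d\ge2$ the errors cannot decay faster than a power of $z$. Indeed, a vertex has a neighbor within distance $r/z$ with probability of order $z^{1-d}$, and the two then belong to a Type-I orbit with probability of order one.

On the scale $\sqrt z$, a Gaussian is simply the distribution of the degrees. The difficulty is that the degrees are integers, so comparison with them cannot give Eq. (1). We use instead the fact that adding a vertex hardly changes the ensemble, while raising the degrees in a ball by one. The averaged resolvent is thus nearly invariant under certain real potentials. If this invariance extended to imaginary, or absorbing, potentials, fine energy resolution could be traded for coarse resolution. Steps of height one, however, cannot by themselves detect a structure of period one.

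Three facts overcome this. Absorption can be added at little cost in a region where the resolvent is small [Eq. (10)]. For $d\ge2$, strong absorption in a ball makes the resolvent small in a larger ball [Eq. (13)]. Weak absorption, once present, can be amplified to strong absorption [Eq. (17)]. Together they allow an absorbing region to grow from a small seed until it covers the torus. The relation between averaging and absorption goes back to Lloyd [13]. Our a priori bounds are versions of the Wegner estimate and of spectral averaging [14,15], and the use of added points to shift eigenvalues is related to the free sites of Refs. [16,17].

To set up the proof, rescale lengths so that $r=1$. The torus then has volume of order $N/z\ge z^a$. Let $X$ be the vertex set, $B(w,R)$ the closed ball of radius $R$ about $w$, and $b_w$ the indicator of $B(w,1)$. Functions act as diagonal matrices. Counting each vertex as its own neighbor, we have $\mathcal L=D-A$ with $A_{xy}=b_x(y)$ and $D=\sum_{w\in X}b_w$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We use the exponents
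$$
\sigma=\frac{d-1}{8d(d+1)},\qquad \gamma=\frac{\sigma}{3d},\qquad \beta=\min\Big(\frac\gamma8,\frac a2\Big),
$$
for which $4\sigma=\frac1{d+1}-\frac1{2d}$, and the scales
$$
\eta=z^{-\epsilon},\qquad M=z^\beta,\qquad \Delta=z^{\frac12-\frac1{2d}-\sigma},\qquad S=z^{\frac12-\gamma}.
$$
The number $0<\epsilon\le\beta/2$ is chosen last.

Constants implied by $O$, $\lesssim$ and $\gtrsim$ may depend on $d,a,\epsilon$. We write $F\prec H$ if $|F|\lesssim z^{C\epsilon}H$, with $C$ depending only on $d$ and $a$. All balls have radii bounded above and below in terms of $d$ and $a$. Expected sums over distinct vertices are evaluated by the Mecke formula, which integrates over their positions against the intensity and adds them to $X$ [18].

We discard events whose probability is smaller than every power of $z$. This is allowed because the quantities concerned are bounded by polynomials in $z$ and in the number of vertices in some ball. In particular, the number $n$ of vertices in a given region of size of order one differs from its mean $\bar n$ by at most $z^{1/2+\epsilon/2}$, and $D-z\prec\sqrt z$ at those vertices.

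A *potential* is a bounded complex function $V$, independent of $X$, whose *absorption* $\Gamma=-\operatorname{Im}V$ is everywhere at least $\eta$. Its *resolvent* $G=(\mathcal L+V)^{-1}$ is a symmetric matrix satisfying
$$
\operatorname{Im}G=G^*\Gamma G=G\Gamma G^*,\qquad \|\Gamma^{1/2}G\Gamma^{1/2}\|\le1. \tag{3}
$$
The inequality holds because $K=\Gamma^{1/2}G\Gamma^{1/2}$ has $K^*K=\operatorname{Im}K$. If $G^w$ is the resolvent for $V+b_w$, then
$$
Gb_wG-(G-G^w)=Gb_wG^wb_wG=G^wb_wGb_wG. \tag{4}
$$

For a ball $U$, let $U^+$ be the concentric ball whose radius is larger by one. A *dust of size $W$ over $U$*, where $1\le W\le z^{1/2-\epsilon}$, is a set $\xi$ of $k$ independent uniform points of $U^+$, with $k$ uniform on $\{0,\dots,\lceil W\rceil-1\}$. Put $b_\xi=\sum_{w\in\xi}b_w\le W$, and let $G_\xi$ be the resolvent on $X$ for the potential $V+b_\xi$.

The matrix $\mathcal L+b_\xi$ is a principal submatrix of the Laplacian of $X\cup\xi$. By the Schur complement formula, the resolvent on $X\cup\xi$ differs from $G_\xi$, extended by zero, by a matrix of rank at most $k$ and norm at most $2/\inf\Gamma$. We call this the *rank correction*. Given $k$, the law of $X\cup\xi$ has density $n(n-1)\cdots(n-k+1)/\bar n^k=1+o(1)$ with respect to that of $X$, where $n=|X\cap U^+|$. So for nonnegative quantities bounded as above,
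$$
\mathbb EF(X)\le2\,\mathbb EF(X\cup\xi)+O(1). \tag{5}
$$

Averaging over a dust acts like averaging over an energy window of width $W$. For every fixed $X$, and with any real symmetric matrix in place of $\mathcal L$,
$$
\|1_U\,(\mathbb E_\xi\operatorname{Im}G_\xi)\,1_U\|\prec1/W. \tag{6}
$$
To prove this we may assume $\Gamma\ge\eta^{-1}$. For if $G'$ is the resolvent for $V-i\eta^{-1}$, then $G=(1-i\eta^{-1}G)G'$, and Eq. (3) gives $\operatorname{Im}G\le(1+\eta^{-2})^2\operatorname{Im}G'$.

Let $w$ be uniform in $U^+$ and put $\chi=\mathbb E_wb_w$, so that $\chi\gtrsim1$ on $U$. For a real unit vector $f$ supported in $U$, let $u(y)=\mathbb E_\xi\langle f,Gf\rangle$, where $G$ now belongs to $V+b_\xi-iy\chi$, with absorption $\Gamma_y=\Gamma+y\chi$. Then $u'(y)=i\,\mathbb E_{\xi,w}\langle f,Gb_wGf\rangle$, which we expand by Eq. (4). Adding $w$ to the dust only shifts the range of $k$ by one, and $|\langle f,Gf\rangle|\lesssim1/(1+y)$. The term $G-G^w$ therefore contributes $O(1/[W(1+y)])$. By Eq. (3), the second-order term contributes at most
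$$
\mathbb E_{\xi,w}\|\Gamma_y^{-1/2}b_wGf\|^2\le\sup\frac{\chi}{\Gamma_y^2}\;\operatorname{Im}u(y)\le\frac{\eta\operatorname{Im}u(y)}{1+y}.
$$
Since $\operatorname{Im}u(W)\lesssim1/W$, Gronwall's inequality gives $\operatorname{Im}u(0)\lesssim(\log z)/W$. This proves Eq. (6).

Taking $W=z^{1/2-\epsilon}$ and using Eq. (5) with the rank correction, we obtain the *Wegner bound*. Uniformly over all potentials,
$$
\eta\,\mathbb E\|G1_U\|_2^2\le\mathbb E\operatorname{Tr}(1_U\operatorname{Im}G)\prec\sqrt z. \tag{7}
$$

We need two elementary estimates. A Poisson variable $Z$ takes each value with probability at most $(\mathbb EZ)^{-1/2}$. If its mean is of order $z$, it follows that
$$
\mathbb E|Z+v|^{-1}\prec z^{-1/2}\qquad\text{whenever }|\operatorname{Im}v|\ge\eta. \tag{8}
$$

Next, divide a ball $U$ into $O(h^{-d})$ pieces of diameter at most $h=z^{-1/(d+1)}$, and fix a point in each. For $x\in U$ let $\hat x$ be the point of its piece and put $\hat A_{xy}=b_{\hat x}(y)$, all other rows being zero. Then $\hat A$ has rank $O(h^{-d})$ and $\|\hat A\|_2\lesssim z$. The difference $1_UA-\hat A$ has $O(z)$ nonzero rows. It is supported on the pairs with $\big||x-y|-1\big|\le h$, whose expected number is $O(z^2h)$. Since $\|K\|_1\le(\operatorname{rank}K)^{1/2}\|K\|_2$,
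$$
\mathbb E\|1_UA\|_1\lesssim zh^{-d/2}+z^{3/2}h^{1/2}\lesssim z^{3/2-4\sigma}. \tag{9}
$$

We can now bound the cost of adding absorption. Let $w$ be uniform in a cube $Q$ with side of order one, and put $\varphi=\mathbb E_wb_w$ and $y=\inf\Gamma$. Then
$$
\begin{gathered}
|\mathbb E\operatorname{Tr}(\varphi G^2)|\le\frac1y\,\mathbb E\big[\|b_wGb_w\|_2\,\|b_wG\|_2\big]+\mathcal E,\\
\mathcal E\prec1+z^{1/2-4\sigma}/y.
\end{gathered} \tag{10}
$$

Take the trace of Eq. (4). Its last expression gives the first term of Eq. (10). By the rank correction and the Mecke formula,
$$
\mathbb E\operatorname{Tr}(G^w-G)=\mathbb E[(n/\bar n-1)\operatorname{Tr}G]+O(1/y),\qquad n=|X\cap Q|.
$$
Choose a ball $U$ containing all points within distance one of $Q$. Let $A'$ be the part of $A$ in the rows or columns of $U$, and let $G^\circ=(\mathcal L+A'+V)^{-1}$. The block of $G^\circ$ outside $U$ is independent of $n$, so it does not contribute to the expectation. The block inside $U$ is $(D+V)^{-1}$, and the mean modulus of its trace is $\prec\sqrt z$ by Eq. (8). As $n/\bar n-1\prec z^{-1/2}$, it remains to show that
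$$
\mathbb E|\operatorname{Tr}(G-G^\circ)|\prec z^{1-4\sigma}/y.
$$
Write $A'=\sum_j\alpha_jf_jf_j^T$ with real orthonormal vectors $f_j$ supported in $U^+$, and add a dust of size $z^{1/2-\epsilon}$ over $U^+$. Equations (3) and (6), applied to both resolvents, give
$$
\mathbb E_\xi|\operatorname{Tr}(G_\xi-G_\xi^\circ)|\le\sum_j|\alpha_j|\,\mathbb E_\xi\big[\|G_\xi f_j\|\|G^\circ_\xi f_j\|\big]\prec\frac{\|A'\|_1}{y\sqrt z}.
$$
Here $\|A'\|_1\le2\|1_UA\|_1$, and the rank corrections are $O(\sqrt z/y)$. Equations (5) and (9) complete the proof of Eq. (10).

To use Eq. (10) we must know where the resolvent is small. Let $U=B(o,2)$ for some point $o$, and take a dust of size $W$ over $U$. Given $X$, the restriction of $b_\xi$ to $X$ has finitely many possible values. For each value, of probability $p$, form the block $p^{1/2}G_\xi1_U$, and place these blocks side by side in a matrix $\Psi$. Then $\Psi\Psi^*=\mathbb E_\xi G_\xi1_UG_\xi^*$, so Eqs. (6) and (7) give
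$$
\|1_U\Psi\|^2\prec1/W,\qquad\mathbb E\|\Psi\|_2^2\prec\sqrt z. \tag{11}
$$

The resolvent is small, first of all, on vertices whose degree is far from the energy. If $|V|\lesssim z$ and $\mathcal F=\{x\in U:|D(x)+V(x)|>2\Delta\}$, then
$$
\mathbb E\|1_{\mathcal F}G1_U\|_2^2\prec z^{1/2-\sigma}. \tag{12}
$$

For the proof take $W=\Delta z^{-\sigma}$, $\omega=(|D+V|+W)^{-1/2}$ and $U_j=B(o,2+j)$. When $|x-y|$ is close to one, condition on the points of $B(x,1)\cap B(y,1)$. The degrees $D(x)$ and $D(y)$ are then independent shifted Poisson variables with means of order $z$, so Eq. (8) gives $\mathbb E\,\omega(x)^2\omega(y)^2\prec1/z$. With $\hat A$ constructed for $U_j$, this yields
$$
\mathbb E\|\omega(1_{U_j}A-\hat A)\omega\|_2^2\prec zh=h^{-d}.
$$
Separate the singular values of this matrix that exceed $z^{-\sigma/2}$, and combine their part with $\omega\hat A\omega$. We get $\omega1_{U_j}A\omega=K_j+K_j'$, where both terms have their columns in $U_{j+1}$ and
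$$
\|K_j'\|\le z^{-\sigma/2},\qquad\mathbb E\operatorname{rank}K_j\prec z^\sigma h^{-d}=Wz^{1/2-\sigma}.
$$

Put $j_0=\lceil1/\sigma\rceil$, and let $P$ project onto the common kernel of the matrices $K_j\omega^{-1}\Psi$ with $0\le j<j_0$. The definition of the resolvent gives $(D+V)\Psi=A\Psi+\Psi'$, where $\Psi'$ has blocks $p^{1/2}(1-b_\xi G_\xi)1_U$. Since $\omega^{-1}=\omega(|D+V|+W)$, the numbers $t_j=\|1_{U_j}\omega^{-1}\Psi P\|_2$ satisfy
$$
t_j\le z^{-\sigma/2}t_{j+1}+\tau,\qquad\tau=\|\omega\Psi'\|_2+W^{1/2}\|\Psi\|_2.
$$
From $b_\xi\le W$, $\omega^2\le1/W$ and Eqs. (8) and (11), we have $\mathbb E\tau^2\prec W\sqrt z$. Also $t_{j_0}^2\lesssim z\|\Psi\|_2^2$. Iteration therefore gives $\mathbb Et_0^2\prec W\sqrt z$.

The rows of $1_U\Psi$ on which $|D+V|>\Delta$ have total squared norm at most
$$
t_0^2/\Delta+\|1_U\Psi\|^2\operatorname{rank}(1-P),
$$
whose mean is $\prec z^{1/2-\sigma}$. The dust changes degrees by less than $\Delta$, and the rank correction has squared Hilbert–Schmidt norm $\prec W$. So Eq. (5) gives Eq. (12).

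The next estimate is the geometric core of the argument: strong absorption in a ball also drains its surroundings. Let $\Theta=B(o,1)$ and $\Omega=B(o,3/2)$. Suppose that $V=-E-i\Gamma$, with $E$ real and $|E-z|\le z^{1/2+\epsilon}$. Suppose also that $\Gamma\le\sqrt z$ everywhere and $\Gamma\gtrsim S$ on $\Theta$. Then
$$
\mathbb E\|1_\Omega G1_\Omega\|_2^2\prec z^{1/2-\gamma/2}. \tag{13}
$$

This time form $\Psi$ with $W=\Delta$. By Eq. (5) and the rank correction, it suffices to prove the same bound for $\mathbb E\|1_\Omega\Psi\|_2^2$. Define the *resonant set* $R=\{x\in X\cap U:|D(x)-E|\le3\Delta\}$. We have
$$
\begin{gathered}
\mathbb E\|1_{U\setminus R}\Psi\|_2^2\prec z^{1/2-\sigma},\qquad
\mathbb E\|1_\Theta\Psi\|_2^2\prec\sqrt z/S,\\
\mathbb E\|1_\Theta A\Psi\|_2^2\prec z^{3/2}/S.
\end{gathered} \tag{14}
$$
The first bound is Eq. (12) for $V+b_\xi$. The second follows from Eqs. (3) and (7). The third follows from the second, because $AG_\xi=(D+V+b_\xi)G_\xi-1$ and $D+V+b_\xi\prec\sqrt z$ on $\Theta$.

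It remains to treat the rows $x\in R_0=(R\cap\Omega)\setminus\Theta$. The unit sphere about such an $x$ passes through $\Theta$, and the value at $x$ of a vector $\psi$ appears as a jump of $A\psi$ across this sphere. We construct a vector $g_x$ that measures the jump.

Cover $U$ by a grid of cubic cells of side $\ell=z^{-1/d+\epsilon}$. We may assume that every cell contains a vertex. Let $\delta$ be a multiple of $\ell$ of order $z^{-1/d+2\gamma}$, and let $\nabla$ be the finite difference with step $\delta$ in the first coordinate, not divided by $\delta$. Let $\bar b_x$ be $b_x$ averaged over each cell, and $\zeta$ the indicator of the cells that meet $B(o,3/4)$. Define
$$
f_x=\frac{(\nabla^*)^d(\zeta\nabla^d\bar b_x)}{\int\zeta(\nabla^d\bar b_x)^2},\qquad\kappa_x(v)=\int b_vf_x.
$$

The denominator is of order $\delta$. Indeed, $\nabla^db_x$ is bounded and supported within $O(\delta)$ of the sphere. The sphere has a piece of area of order one inside $B(o,2/3)$ that is uniformly transverse to the first coordinate. On each coordinate line through this piece, $|\nabla^db_x|=1$ on a segment of length $\delta$. Replacing $b_x$ by $\bar b_x$ changes the $L^2$ norm by only $O(\ell^{1/2})$.

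The function $f_x$ is thus constant on cells, of size $O(1/\delta)$, and supported in $\Theta$ within $O(\delta)$ of the sphere. Moreover,
$$
\kappa_x(x)=1,\qquad|\kappa_x|\lesssim1,\qquad\int\kappa_x^2\lesssim\delta^d. \tag{15}
$$
The first two statements are immediate. For the third, the Fourier transform of a ball is $O(|q|^{-(d+1)/2})$, while the multiplier of $(\nabla^*)^d$ is $O((\delta|q|)^{(d+1)/2})$. Plancherel's theorem then gives $\int\kappa_x^2\lesssim\delta^{d+1}/\delta$.

Define $g_x$ by dividing the mass $m_C=\int_Cf_x$ equally among the vertices of each cell $C$. Then
$$
\|g_x\|^2\le\sum_Cm_C^2\lesssim\ell^d/\delta\prec1/(z\delta).
$$
Fix vertices $x$ and $v$, and condition on the numbers of vertices in the cells. The difference $(Ag_x)(v)-\kappa_x(v)$ is a sum of independent centered terms, bounded by $|m_C|$, over the cells cut by the unit sphere about $v$. The two fixed vertices cause no bias, because the cell of $v$ is not cut and the cell of $x$ has zero mass. By Hoeffding's inequality and a union bound, the square of the difference is $\prec\sum_{C\text{ cut}}m_C^2$ for all $x$ and $v$. Each cell is cut by $O(z\ell)$ of the spheres about vertices. Hence
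$$
\sum_{v\in X}|(Ag_x)(v)-\kappa_x(v)|^2\prec\ell/\delta\prec z^{-2\gamma}.
$$

Write the coordinate vector at $x$ as $e_x=Ag_x+\rho_x$. The remainder $\rho_x$ is supported in $U$. Up to the error just bounded, it vanishes at $x$ and equals $-\kappa_x$ elsewhere.

A given vertex $x$ is resonant with probability $O(\Delta/\sqrt z)$. Given the points of $B(x,1)$, the degree of another vertex $v\in U$ still contains an independent Poisson term with mean $\gtrsim z|v-x|$. So $v$ is resonant with conditional probability $O(\Delta/\sqrt{z|v-x|})$. Equation (15) implies $\int\kappa_x(v)^2|v-x|^{-1/2}dv\lesssim\delta^{d-1/2}$. With sums over $x\in R_0$, we obtain
$$
\begin{aligned}
\mathbb E\sum\|g_x\|^2&\prec\Delta\sqrt z\,(z\delta)^{-1},\\
\mathbb E\sum\|1_R\rho_x\|^2&\prec\Delta\sqrt z\,\Big(z^{-2\gamma}+\frac{z\delta^d\Delta}{\sqrt{z\delta}}\Big)\lesssim\Delta\sqrt z\,z^{-2\gamma},\\
\mathbb E\sum\|\rho_x\|^2&\prec\Delta\sqrt z\,z^{2d\gamma}.
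\end{aligned} \tag{16}
$$

The squared norm of row $x$ of $\Psi$ is $\langle Ag_x+\rho_x,\Psi\Psi^*e_x\rangle$. For any vectors $v_x$ and any matrix $H$,
$$
\sum|\langle v_x,H\Psi^*e_x\rangle|\le\Big(\sum\|v_x\|^2\Big)^{1/2}\|H\|_2\,\|1_U\Psi\|.
$$
Apply this to the three pairs $(g_x,1_\Theta A\Psi)$, $(1_R\rho_x,\Psi)$ and $(\rho_x,1_{U\setminus R}\Psi)$. Equations (11), (14) and (16), with the Cauchy–Schwarz inequality, give
$$
\mathbb E\|1_{R_0}\Psi\|_2^2\prec\sqrt z\,\big[(S\delta)^{-1/2}+z^{-\gamma}+z^{d\gamma-\sigma/2}\big].
$$
The last term in brackets is at most $z^{-\gamma}$. Finally, $S\delta$ is of order $z^{1/2-1/d+\gamma}$, which is at least $z^\gamma$ because $d\ge2$. This proves Eq. (13).

The strong absorption required by Eq. (13) can be obtained from weak absorption. Fix $0\le\varphi\le1_\Omega$ and put $\Phi(V)=\mathbb E\operatorname{Tr}(\varphi G^2)$. If $\Gamma\gtrsim M$ on $B(o,1+s)$ for a constant $s>0$, then
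$$
\Phi(V)\prec\sup_{\Gamma'}|\Phi(V-i\Gamma')|+S. \tag{17}
$$
The supremum is over functions with $0\le\Gamma'\lesssim S$ everywhere and $\Gamma'\gtrsim S$ on $\Theta$.

To prove this, let $w$ be uniform in $B(o,s)$ and put $\chi=\mathbb E_wb_w$. For all potentials,
$$
|\Phi(V)|\le F_0\prec\sqrt z,\qquad|\mathbb E_w\Phi(V+b_w)-\Phi(V)|\le F_1\prec1. \tag{18}
$$
The first bound follows from $|\operatorname{Tr}(\varphi G^2)|\le\|G1_\Omega\|_2^2$ and Eq. (7). For the second, the rank correction and the Mecke formula express the difference as $\mathbb E[(n/\bar n-1)\operatorname{Tr}(\varphi G^2)]+O(\eta^{-2})$, with $n=|X\cap B(o,s)|$. Equation (7) then applies again.

Let $\Lambda\gtrsim M$ and $q=\lceil2/\beta\rceil$. Let $\mathcal D_j$ be the set of potentials with $\Gamma\ge\frac\Lambda2(1+j/q)$ on $B(o,1+s)$. For $V\in\mathcal D_1$, the function $t\mapsto\Phi(V+tb_w)$ is analytic for $|t|<\Lambda/(2q)$, and its argument stays in $\mathcal D_0$. By Cauchy's estimate, its derivative at zero differs from $\Phi(V+b_w)-\Phi(V)$ by $O(F_0/\Lambda^2)$. Averaging over $w$ shows that the complex derivative of $\Phi$ in the direction $\chi$ is $O(F_0/\Lambda^2+F_1)$. Thus, on $\mathcal D_1$,
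$$
\Phi(V-iy\chi)-\Phi(V)=O(yF_0/\Lambda^2+yF_1),\qquad y>0.
$$

The left side is again analytic in $V$, and it satisfies the second bound of Eq. (18) with $2F_1$. We can therefore repeat the argument on $\mathcal D_2,\dots,\mathcal D_q$. For $y=\min(\Lambda^{3/2},S)$ and $V\in\mathcal D_q$, the result is
$$
\sum_{j=0}^q(-1)^j\binom qj\Phi(V-ijy\chi)=O(F_0\Lambda^{-q/2}+yF_1)\prec S.
$$
This bounds $\Phi(V)$ by its values at the $q$ potentials with $j\ge1$. Each has absorption $\gtrsim y$ on $B(o,1+s/2)$, since $\chi\gtrsim1$ there. Repeat the whole step with $s/2$ in place of $s$ and with $\Lambda$ of order $y$. After a bounded number of repetitions $y=S$, which proves Eq. (17).

We now grow the absorbing region. Divide the torus into congruent cubes $Q_1,Q_2,\dots$ with side of order one and diameter at most $1/4$, ordered so that each cube after the first touches an earlier one. Their number is of order $N/z$. Let $\varphi_j$ be the average of $b_w$ over $w\in Q_j$. The sum of all the $\varphi_j$ is a constant $c_0$ of order one. For $|E-z|\le z^{1/2+\epsilon}$ and $0\le\theta\le1$, consider
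$$
V=-E-i\eta-iM(\varphi_1+\dots+\varphi_{j-1}+\theta\varphi_j),
$$
for which $\partial_\theta\,\mathbb E\operatorname{Tr}G=iM\,\mathbb E\operatorname{Tr}(\varphi_jG^2)$.

For the seed $j=1$, Eq. (7) bounds this derivative by $\prec M\sqrt z$. For $j>1$, let $o$ be the center of an earlier cube touching $Q_j$. Then $b_w\le1_\Omega$ for all $w\in Q_j$, and $\Gamma\gtrsim M$ on $B(o,1+s)$, where $s$ is a quarter of the side. So Eq. (17) applies with $\varphi=\varphi_j$. Every potential on its right side satisfies the hypotheses of Eq. (13). For these potentials, Eqs. (7), (10) and (13) give
$$
\Phi\prec(z^{1/2-\gamma/2}\,z^{1/2})^{1/2}+z^{1/2-4\sigma}\lesssim z^{1/2-\gamma/4}.
$$
The derivative is therefore $\prec Mz^{1/2-\gamma/4}$.

Let $m_\mu(E+iy)=\int\mu(d\lambda)/(\lambda-E-iy)$, which equals $N^{-1}\mathbb E\operatorname{Tr}G$ for $V=-E-iy$, and define $m_\nu$ likewise. Integrating over $\theta$ and summing over the cubes, we find with $y_0=\eta+c_0M$ that
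$$
m_\mu(E+i\eta)-m_\mu(E+iy_0)\prec\frac M{\sqrt z}\Big(\frac zN+z^{-\gamma/4}\Big)\lesssim z^{-1/2-\beta}. \tag{19}
$$
The resolution is now much coarser than the spacing of the integers.

It remains to identify the Gaussian. For $V=-E-iy$ we have $\|b_wG\|_2^2=\operatorname{Tr}(b_w\operatorname{Im}G)/y$. Summing Eq. (10) over the cubes gives, for every real $E$ and $y\ge1$,
$$
|m_\mu'(E+iy)|\le\frac{\operatorname{Im}m_\mu(E+iy)}{y^2}+\mathcal E',\qquad\mathcal E'\prec\frac1z+\frac{z^{-1/2-4\sigma}}y. \tag{20}
$$
Since $\operatorname{Im}m_\mu\prec z^{-1/2}$ by Eq. (7), the change in $m_\mu$ between $y=y_0$ and $y=S$ is $\prec z^{-1/2-\beta}$.

At $y=S$, use $G-(D+V)^{-1}=(D+V)^{-1}AG$ and $A=\sum_j1_{Q_j}A$. By Eq. (9), replacing $\mathcal L$ with $D$ changes $m_\mu$ by $O(z^{1/2-4\sigma}/S^2)$. The entries of $D$ are distributed as one plus a Poisson variable of mean $z$. By the Berry–Esseen theorem and an integration by parts, replacing this distribution with $\nu$ costs $O(z^{-1/2}/S)$. Also $|m_\nu'|\le\int_0^\infty te^{-zt^2/2}dt=1/z$ in the upper half-plane. Hence, for every real $E$,
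$$
m_\mu(E+iS)=m_\nu(E+i\eta)+O(z^{-1/2-\gamma}). \tag{21}
$$

Now fix $\epsilon$ so small that all the factors $z^{C\epsilon}$ are at most $z^{\beta/2}$. Equations (19)–(21) yield
$$
|m_\mu(E+i\eta)-m_\nu(E+i\eta)|\lesssim z^{-1/2-\beta/2},\qquad|E-z|\le z^{1/2+\epsilon}. \tag{22}
$$
Applying Gronwall's inequality to Eq. (20) between $y=S$ and $y=1$, and using Eq. (21), we also get for every $E$
$$
\operatorname{Im}m_\mu(E+i)\lesssim\operatorname{Im}m_\nu(E+i\eta)+z^{-1/2-\beta/2}.
$$
Thus every unit interval has weight $O(z^{-1/2})$ under $\mu$. Those at distance at least $\frac12z^{1/2+\epsilon}$ from $z$ have weight $O(z^{-1/2-\beta/2})$ under both $\mu$ and $\nu$, which settles Eq. (1) in that range.

Let $I$ be any other interval of length at most one. By Eq. (22), intervals of length $\eta$ within distance one of $I$ have weight $O(\eta z^{-1/2})$. Convolving the indicator of $I$ with the Cauchy density of width $\eta$ changes it by $O(\eta/(\eta+t))$ at distance $t$ from the nearer endpoint, and by $O(\eta/t^2)$ when $t\ge1$. It follows that
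$$
\mu(I)=\frac1\pi\int_I\operatorname{Im}m_\mu(E+i\eta)\,dE+O(\eta z^{-1/2}\log z),
$$
and the same holds for $\nu$. Equation (22) now gives Eq. (1) with $c=\epsilon/2$, and the proof is complete.

For $N\ge z^6$, which includes the extensive limit of large $N$ at a fixed large $z$, the law also describes individual graphs. Adding a vertex of degree $k$ changes the number of eigenvalues in any half-line by at most $k+1$. The Poincaré inequality for Poisson processes bounds a variance by $N$ times the mean square change caused by one added uniform vertex [18]. So this number has variance $O(Nz^2)$.

Apply Chebyshev's inequality to the whole line and to the open and closed half-lines ending at the quantiles of $\mu$ of orders $j/\lceil z\rceil$. With probability $1-O(z^5/N)$, the eigenvalue count divided by $N$ is then within $O(1/z)$ of $\mu$ on all intervals. Passing to exactly $N$ vertices requires adding or removing vertices whose degrees sum to $O(z\sqrt N)$ on average. In either ensemble, therefore, Eqs. (1) and (2) hold for the spectrum of a single graph, with a smaller $c$, with probability $1-O(z^2/\sqrt N)$.

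The result has a direct dynamical meaning. The mean amplitude for a continuous-time quantum walk to return to its starting vertex is $\int e^{-it\lambda}\mu(d\lambda)$. If the Laplacian is approximated by its degrees, this amplitude revives completely at every multiple of $2\pi$. Integrating Eq. (1) by parts on each unit interval shows instead that its modulus is at most $e^{-zt^2/2}+O((1+|t|)z^{-c}\log z)$. In the range of Eq. (1), every such revival disappears as the mean degree grows.

In summary, for $d\ge2$ and $1\ll z\le N^{1-a}$, the bulk of the averaged Laplacian spectrum of an RGG is Gaussian down to a scale that shrinks as a power of $z$. Neither the integer peaks nor the period-one oscillations between them retain any weight, so the persistent peaks found in Ref. [3] are special to one dimension in this range. The exponent $c$ obtained here is small, and we have not determined its best value. The proof does not cover the intensive limit of fixed $r$, where the seed occupies a finite fraction of the torus.
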